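# Bounding the spectrum of the NTK via the spectrum of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the eigenvalues of the infinite width Neural Tangent Kernel (NTK) can decay on unit norm data whose Gram matrix has prescribed eigenvalues. For ReLU networks of any depth, the largest possible sum of the eigenvalues beyond the $k$th is of order $\sqrt{\theta_k}$, where $\theta_k$ is computed from the data spectrum by an explicit water-filling formula. The constants do not depend on $k$, the dimension or the spectrum, and normalized Gaussian data already satisfy the lower bound. Data eigenvalues $j^{-a}$ give a tail of order $(\log k)^{-a/2}$, and even data eigenvalues $e^{-j}$ give a tail of order $e^{-\sqrt{\log k}}$. For power law data we then find the worst case, up to constants, for every activation and depth. A polynomially decaying tail is guaranteed only if the activation is a polynomial.

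## 1 Introduction

Very wide neural networks, suitably parametrized, train like kernel methods with the NTK as their kernel (Jacot et al., 2018). The eigenvalues of this kernel set the speed at which each component of the target is fitted. They also determine how many features are needed to approximate the model. As the spectrum of the inputs is much easier to measure, one would like to know what it implies about the spectrum of the NTK.

Murray, Jin, Bowman and Montúfar (2022) gave two answers for arbitrary data on the sphere, both obtained by writing the NTK as a power series in the data Gram matrix. Their Theorem 4.3 bounds the effective rank of the centered NTK by a multiple of that of the data. From this they conclude that approximately low rank data give an approximately low rank kernel. Their Theorem 4.8 bounds the smallest eigenvalue in terms of the exact rank of the data, and they note that the rank in the exponent is a weakness.

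The first result sees only the top eigenvalue of the data, and the second only the number of nonzero ones. We ask for the best possible result of this kind: given all the eigenvalues of the data, how much of the trace of the NTK can lie beyond its $k$th eigenvalue? It turns out that the dependence on the rank can be removed, but that the NTK may need exponentially more directions than the data.

### 1.1 Contributions

- In Theorem 3.1 and Corollary 3.3 we solve this problem up to constants for ReLU networks of any depth and **every data spectrum**, uniformly in the dimension.
- In Corollary 3.5 we give a sharp bound on the smallest eigenvalue that does not involve the rank. For $n$ points with data eigenvalues at most $j^{-a}$, its largest possible order is $n^{-1}(\log n)^{-a/2}$.
- In Theorem 4.1 and Corollary 4.2 we solve the problem up to constants for power law spectra and **every activation and depth**.

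### 1.2 Related work

**Uniform and worst case data:** for uniform data in fixed dimension, the decay of the NTK spectrum is known for ReLU (Bietti and Bach, 2021; Chen and Xu, 2021) and for many other activations (Holzmüller and Schölpple, 2025). Wu and Long (2022) track the dimension in the spectral tails of two-layer kernels. Takhanov (2026) relates the worst case over all distributions on a given domain to Kolmogorov widths. Karhadkar et al. (2024) bound the smallest eigenvalue by the separation of the data. These results do not take the data spectrum as input.

**Anisotropic Gaussian data:** the Gaussian kernel can be diagonalized exactly (Zhu et al., 1998). Wortsman and Loureiro (2025) and Paquette et al. (2026) show that polynomial kernels and polynomial random features inherit the power law exponent of Gaussian data, with corrections depending on the degree. The latter authors ask whether this extends to activations such as ReLU. Our lower bound shows that for ReLU it does not in the infinite width limit. Theorem 4.1 shows that for arbitrary data it fails already for quadratic kernels.

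**Techniques:** our upper bounds refine the splitting of the series into a low rank head and a small tail used by Murray et al. Selecting monomials by a weighted degree is standard in high-dimensional approximation (Cohen and DeVore, 2015). The entropy in Section 3 modifies the reverse water-filling formula (Cover and Thomas, 2006), and the lower bound borrows the idea of a typical subspace (Schumacher, 1995). We also use the diagonalization of dot-product kernels on the cube (Yang and Salman, 2019) and the diagonal dominance of high Hadamard powers (Oymak and Soltanolkotabi, 2020).

## 2 Preliminaries

Eigenvalues are listed in decreasing order, logarithms are natural, and $\odot$ is the entrywise product. We write $f\asymp g$ if the ratio lies between two positive constants. For a positive semidefinite trace class operator $A$, the *spectral tail* is
$$\tau_k(A)=\sum_{i>k}\lambda_i(A).$$
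It is the smallest trace norm error of a rank $k$ approximation of $A$.

### 2.1 The NTK and its power series

We use the unit variance initialization of Murray et al. (Assumptions 1–3). Let $\gamma_w,\sigma_w>0$, $\gamma_w^2+\gamma_b^2=1$ and $R(\rho)=\sigma_w^2\,\mathbb E[\phi(U)\phi(V)]+\sigma_b^2$. Here $U,V$ are standard Gaussians with correlation $\rho$, and $R(1)=1$. The NTK with $L\ge1$ hidden layers is $\Theta_{L+1}(\langle x,x'\rangle)$, where
$$\Theta_1=\Sigma_1=\gamma_w^2\rho+\gamma_b^2,\qquad \Sigma_l=R(\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\Theta_{l-1}R'(\Sigma_{l-1}).$$
It has the form (Murray et al., Theorem 3.1)
$$\Theta(\rho)=\sum_{p\ge0}c_p\rho^p,\qquad c_p\ge0,\qquad \sum_pc_p<\infty,\tag{1}$$
and it is a polynomial exactly when $\phi$ is. Our two theorems hold for every series (1). We write $T(t)=\sum_{p\ge t}c_p$.

### 2.2 The extremal problem

For $\mathbf X\in\mathbb R^{n\times d}$ with unit rows, let $\mathbf K=\frac1n\sum_pc_p(\mathbf X\mathbf X^T)^{\odot p}$. A *spectrum* is a sequence $s_1\ge\dots\ge s_d\ge0$ with sum one and $s_2>0$. Our object of study is
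$$W_k(s)=\sup\{\tau_k(\mathbf K):\ n\in\mathbb N,\ \mathbf X^T\mathbf X/n\text{ has eigenvalues }s\}.$$

The opposite extreme is elementary. Every data set satisfies $\tau_k(\mathbf K)\ge T(1)\sum_{j>k}s_j$, by (A2) and (A4) below. If $ns_j$ of the rows equal the basis vector $e_j$ for each $j$, the centered kernel $\mathbf K-\frac{c_0}n\mathbf 1_{n\times n}$ has exactly this tail. In the best case, then, the NTK inherits the data spectrum exactly.

For a finite measure $\mu$ on the sphere, $K_\mu$ and $G_{p,\mu}$ denote the integral operators on $L^2(\mu)$ with kernels $\Theta(\langle x,x'\rangle)$ and $\langle x,x'\rangle^p$. The empirical measure recovers $\mathbf K$. We put $S=\operatorname{diag}(s)$ and let $\mu_s$ be the law of $g/\|g\|$ for $g\sim\mathcal N(0,S)$.

## 3 Expressing the worst case spectrum through an entropy

Define the increasing function
$$h(u)=\begin{cases}u\log(e/u),&0\le u\le1,\\ 1+\frac12\log u,&u\ge1.\end{cases}$$
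For $\theta>0$, let $J(\theta)$ be the least $J\ge1$ with $\sum_{j>J}s_j\le\theta$, and set
$$H(\theta)=\sum_{j=2}^{J(\theta)}h(s_j/\theta),\qquad \theta_k=\inf\{\theta>0: H(\theta)\le\log k\}.$$

Roughly, $e^{H(1/p)}$ is the number of dimensions that the tensors $x^{\otimes p}$ can occupy. A direction with $ps_j>1$ is resolved into about $\sqrt{ps_j}$ pieces, as in classical water-filling. A direction with $ps_j<1$ appears in $x^{\otimes p}$ with weight about $ps_j$, and contributes the entropy of that event. The first direction is omitted because the data lie on a sphere. The following theorem, proved in Appendix B, says that $k$ eigenvalues suffice to capture the series up to degree about $1/\theta_k$, and in the worst case no further.

**Theorem 3.1.** *There is an absolute constant $C$, and for each $\epsilon\in(0,1)$ a constant $C_\epsilon$, such that for every kernel (1), every spectrum $s$ in any dimension, and every $k\ge2$,*
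$$C^{-1}\,T(C/\theta_k)\ \le\ W_k(s)\ \le\ C_\epsilon\sum_{p\ge1}c_p\min\{1,p\theta_k\}^{1-\epsilon}.$$
*The lower bound also holds with $\tau_k(K_{\mu_s})$ in place of $W_k(s)$. If $s_1\le1/3$, so does the upper bound.*

The two sides match when the coefficients decay slowly, as they do for ReLU. The next lemma is a standard endpoint computation (compare Bietti and Bach, 2021; Chen and Xu, 2021).

**Lemma 3.2.** *The ReLU NTK of any depth satisfies $T(t)\asymp t^{-1/2}$ for $t\ge1$.*

**Corollary 3.3.** *If $T(t)\asymp t^{-\beta}$ for $t\ge1$, with $0<\beta<1$, then $W_k(s)\asymp\theta_k^\beta$ for all $s$ and $k\ge2$. In particular, for the ReLU NTK,*
$$W_k(s)\asymp\sqrt{\theta_k},$$
*with constants depending only on the depth and the initialization. If $s_1\le1/3$, then also $\tau_k(K_{\mu_s})\asymp W_k(s)$.*

**Table 1.** Worst case tails of the ReLU NTK. In the last two rows $k$ is large and $d\ge k$.

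| Data spectrum | Data tail | Order of $W_k(s)$ |
|---|---|---|
| $s_j=1/r$ for $j\le r$, with $k\ge e^r$ | $0$ | $r^{-1/2}k^{-1/(r-1)}$ |
| $s_j\asymp e^{-j}$ | $O(e^{-k})$ | $e^{-\sqrt{\log k}}$ |
| $s_j\asymp j^{-a}$, $a>1$ | $O(k^{1-a})$ | $(\log k)^{-a/2}$ |

The first row recovers the known exponent for the sphere, together with its dependence on the dimension. The last row shows how far low rank structure is inherited.

**Observation 3.4.** *If $s_j\asymp j^{-a}$, then $O(\varepsilon^{-1/(a-1)})$ eigenvalues capture all but $\varepsilon$ of the trace of the data. For the ReLU NTK, $\exp(O(\varepsilon^{-2/a}))$ eigenvalues always suffice. In high enough dimension $\exp(\Omega(\varepsilon^{-2/a}))$ are necessary, even for normalized Gaussian data.*

This is not caused by the normalization. Without biases, ReLU kernels on $\mathbb R^d$ are homogeneous, and the lower bound holds for $g\sim\mathcal N(0,S)$ itself (Appendix B.3). The infinite width ReLU random feature kernel has $T(t)\asymp t^{-3/2}$, so on power law Gaussian data its tail is $\Omega((\log k)^{-3a/2})$ for $k\le d$. Hence for no $\delta>0$ does a bound $\lambda_k=O(k^{-1-\delta})$ hold uniformly in $d$. This does not preclude an apparent power law over the leading eigenvalues seen in experiments.

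Theorem 4.8 of Murray et al. treats coefficients $c_p=O(p^{-\alpha})$ only when $\alpha$ exceeds the rank plus one, which excludes ReLU. The following counterpart needs no assumption on the rank and cannot be improved.

**Corollary 3.5.** *Fix $a>1$ and a ReLU NTK. Over all sets of $n$ unit vectors, in any dimension, with $\lambda_j(\mathbf X\mathbf X^T/n)\le j^{-a}$ for all $j$,*
$$\sup\lambda_n(\mathbf K)\asymp n^{-1}(\log n)^{-a/2}\qquad(n\to\infty).$$

## 4 Analyzing general activations on power law data

When the coefficients decay quickly, the two bounds of Theorem 3.1 separate. For power law spectra we can close the gap for every kernel. The extremal data now contain rare subpopulations, each spread evenly over a block of directions. Proofs are in Appendix C.

**Theorem 4.1.** *Let $a>1$ and $\Lambda^{-1}j^{-a}\le s_j\le\Lambda j^{-a}$ for $j\le d$. Let $k_0(a)\le k\le d/36$ and $\ell=\log k$. For every kernel (1),*
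$$W_k(s)\ \asymp\ \sum_{1\le p\le\ell}c_p\,\big(p\,k^{1/p}\big)^{1-a}\ +\ \sup_{\ell\le t\le\ell^a}\frac{t\,T(t)}{\ell^a}.\tag{2}$$
*The constants depend only on $a$ and $\Lambda$.*

In particular, the constants are uniform over activations and depths.

**Corollary 4.2.** *In the setting of Theorem 4.1, fix the kernel and let $k\to\infty$.*

1. *If $\Theta$ is a polynomial of degree $q\ge1$, then $W_k\asymp k^{-(a-1)/q}$. If it is not a polynomial, then $W_k=k^{-o(1)}$.*
2. *If $T(t)\asymp t^{-\beta}$ with $\beta>0$, then $W_k\asymp(\log k)^{-\min\{a\beta,\ a+\beta-1\}}$.*
3. *If $\log(1/T(t))\sim bt^\gamma$ with $b,\gamma>0$, then*
$$\log(1/W_k)\sim(1+\gamma)\,b^{1/(1+\gamma)}\Big(\frac{(a-1)\log k}{\gamma}\Big)^{\gamma/(1+\gamma)}.$$

Table 2 evaluates this for the three activations compared by Murray et al.

**Table 2.** Worst case tails for $s_j\asymp j^{-a}$, one hidden layer and $\gamma_b=0$.

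| Activation | $W_k(s)$ |
|---|---|
| ReLU | $\asymp(\log k)^{-a/2}$ |
| Tanh | $\exp\big(-(\tfrac32+o(1))\,(2\pi^2(a-1)\log k)^{1/3}\big)$ |
| Gaussian density of variance $\sigma^2$ | $\exp\big(-(2+o(1))\,((a-1)\log(1+\sigma^2)\log k)^{1/2}\big)$ |

**Observation 4.3.** *Faster coefficient decay improves the worst case. However, no non-polynomial activation turns a power law for the data into a dimension-free power law bound on the NTK tail.*

## 5 Conclusion

The data spectrum does control the NTK spectrum independently of the dimension. We found the exact strength of this control for ReLU with any spectrum, and for any activation with a power law spectrum. For smooth activations with other spectra our bounds need not match. We have also not optimized the constants, which are large.

# Appendix

Appendix A collects the tools, Appendix B proves the results of Section 3, and Appendix C proves those of Section 4. Throughout we rotate the data so that their second moment matrix is $S$, and discard coordinates with $s_j=0$.

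## A Background material

### A.1 Spectral tails and monomials

For a finite dimensional $V\subset L^2(\mu)$ with orthogonal projection $\Pi_V$, let $\operatorname{err}(A,V)=\operatorname{Tr}((I-\Pi_V)A)$. This is linear in $A$. We use the following standard facts.

- **(A1)** By Ky Fan's principle, $\tau_k(A)=\min_{\dim V\le k}\operatorname{err}(A,V)$. If $A$ has kernel $\sum_\alpha f_\alpha(x)f_\alpha(x')$, then $\operatorname{err}(A,V)=\sum_\alpha\operatorname{dist}(f_\alpha,V)^2$.
- **(A2)** Consequently, $\tau_k(K_\mu)\ge\sum_pc_p\tau_k(G_{p,\mu})$.
- **(A3)** The operator with kernel $\langle\Phi(x),\Phi(x')\rangle$ has the same nonzero eigenvalues as $\int\Phi\otimes\Phi\,d\mu$. Hence $\mu\ge t\nu$ implies $\tau_k(K_\mu)\ge t\,\tau_k(K_\nu)$.
- **(A4)** If $A,B$ are positive semidefinite matrices and $B$ has unit diagonal, the eigenvalues of $A\odot B$ are majorized by those of $A$ (Bapat and Sunder, 1985). Hence for an empirical measure, $\tau_k(G_{p,\mu})$ is nondecreasing in $p$.

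If $z$ denotes the coordinates of $x$ in any orthonormal basis, then
$$\langle x,x'\rangle^p=\sum_{|\alpha|=p}f_\alpha(x)f_\alpha(x'),\qquad f_\alpha(x)=\binom p\alpha^{1/2}z^\alpha.\tag{3}$$
Draw $p$ indices independently, choosing $j$ with probability $z_j^2$, and let $N_j$ count the draws of $j$. Then $f_\alpha(x)^2=\mathbb P_x(N=\alpha)$. For any set $O$ of indices,
$$\mathbb P_x(N_j\ge1\ \text{for all } j\in O)\le\mathbb E_x\prod_{j\in O}N_j\le\prod_{j\in O}pz_j^2.\tag{4}$$
Finally, a binomial or Poisson variable $Z$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$, so
$$\mathbb P(Z>M)\le e^{2\mathbb EZ-M}.\tag{5}$$

### A.2 Realizing a prescribed spectrum

**Lemma A.1.** *If a finite measure $\nu$ on the sphere satisfies $\int xx^Td\nu\preceq S$, then $W_k(s)\ge\tau_k(K_\nu)$.*

*Proof.* Taking traces, the mass $|\nu|$ is at most one, and we may assume it is positive. Fix $t\in(0,1)$ and draw $n_0=\lfloor t|\nu|n\rfloor$ independent points from $\nu/|\nu|$. Let $\Phi$ be a feature map of $\Theta$.

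By the law of large numbers, $\frac1n\sum_{i\le n_0}\Phi(x_i)\otimes\Phi(x_i)$ converges almost surely to $t\int\Phi\otimes\Phi\,d\nu$ in Hilbert–Schmidt norm. The traces converge too, so the tails converge to $t\,\tau_k(K_\nu)$.

Likewise, $nS-\sum_{i\le n_0}x_ix_i^T$ is eventually positive semidefinite, with trace $n-n_0\ge d$. A positive semidefinite matrix whose trace is an integer at least its rank is a sum of that many rank one projections (Fillmore, 1969). We can therefore add $n-n_0$ unit rows to obtain $\mathbf X^T\mathbf X=nS$. By (A3) this does not decrease the tail. Now let $t\to1$. ∎

## B Expressing the worst case spectrum through an entropy

The function $H$ is nonincreasing and right continuous. It vanishes for $\theta\ge1-s_1$ and tends to infinity as $\theta\to0$. Thus $0<\theta_k<1$ and
$$H(\theta_k)\le\log k<H(\theta_k/2).$$
Given $\theta$, write $u_j=s_j/\theta$ and $w_j=\log(e/u_j)$, and define
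$$D(\theta)=\sum_{j=2}^{J(\theta)}h(\min\{u_j,1\}),\qquad \bar D=D+1.$$
The function $D$ is also nonincreasing.

### B.1 Growth of the entropy

**Lemma B.1.** *If $J(\theta)\ge2$ and $r\ge1$, then $H(e^{-18r}\theta)\ge H(\theta)+r\bar D(\theta)$.*

*Proof.* We first check that $h(64u)\ge h(u)+h(\min\{u,1\})$.

- For $u\ge1$, this is $\frac12\log64\ge1$.
- For $\frac18\le u\le1$, we have $h(64u)\ge h(8)>2\ge2h(u)$.
- For $\frac1{64}\le u\le\frac18$, we have $h(64u)\ge1>2h(\frac18)\ge2h(u)$.
- For $u\le\frac1{64}$, it reads $64y\ge2(y+\log64)$ with $y=\log(e/(64u))\ge1$.

Hence $H(\theta'/64)\ge H(\theta')+D(\theta')$ for all $\theta'$.

Since $J(\theta)\ge2$, we have $\sum_{j\ge2}s_j>\theta$, and so $\sum_{j=2}^{J(\theta/2)}2s_j/\theta>1$. As $h(u)\ge u$ on $[0,1]$, this gives $D(\theta/2)\ge\max\{1,D(\theta)\}\ge\bar D(\theta)/2$. Starting from $\theta/2$, apply the previous inequality $2\lceil r\rceil$ times, and note that $2\cdot64^{2\lceil r\rceil}\le e^{18r}$. ∎

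### B.2 The upper bound

We prove the upper bound for every probability measure $\mu$ on the sphere with $\int x_j^2\,d\mu\le3s_j$ for all $j$. This covers every data set in the definition of $W_k(s)$. It also covers $\mu_s$ when $s_1\le1/3$, since by concavity of the logarithm
$$\mathbb E\frac{g_j^2}{\|g\|^2}=\int_0^\infty\mathbb E\big[g_j^2e^{-t\|g\|^2}\big]dt\le s_j\int_0^\infty\prod_i(1+2ts_i)^{-1/2}dt\le s_j\int_0^\infty(1+2ts_1)^{-\frac1{2s_1}}dt=\frac{s_j}{1-2s_1}.$$

Let $V_0$ be spanned by the indicators of $\{x_1\ge0\}$ and $\{x_1<0\}$, where $x_1$ is the first coordinate. The main step is to approximate all degrees up to $P$ with a single space.

**Lemma B.2.** *Let $P,\theta>0$ and $\eta=P\theta\le1$. There is a space $V$ with $\operatorname{err}(G_{p,\mu},V)\le14\eta$ for all $p\le P$ and*
$$\log\dim V\le H(\theta)+C_1\bar D(\theta)\log\big(2+\log(1/\eta)\big),$$
*where $C_1$ is absolute. If $J(\theta)=1$, one can take $V=V_0$.*

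*Proof.* If $J=1$, approximate $x^{\otimes p}$ by $(\pm e_1)^{\otimes p}$ according to the sign of $x_1$. The squared error is $2-2|x_1|^p\le2P(1-x_1^2)$, which has mean at most $6\eta$.

In general, let $2,\dots,m+1$ be the indices $j\ge2$ with $u_j>1$, and let $\mathcal M=\{m+2,\dots,J\}$. Then
$$D=m+\sum_{j\in\mathcal M}u_jw_j,\qquad H=D+\frac12\sum_{j=2}^{m+1}\log u_j,\qquad \sum_{j>m+1}u_j\le\bar D.$$

*Step 1: cells.* Call $x$ good if
$$\sum_{j=2}^{m+1}x_j^2/s_j\le m/\eta\qquad\text{and}\qquad P\sum_{j>m+1}x_j^2\le\bar D.$$
By Markov's inequality the other points have measure at most $6\eta$.

For $v=(v_2,\dots,v_d)$ let $E(v)=(\cos\|v\|,\ v\sin\|v\|/\|v\|)$. This map is 1-Lipschitz, since its differential has singular values $1$ and $|\sin\|v\||/\|v\|$. Write $x=\pm E(v)$ with $\|v\|\le\pi/2$, so that $v_j^2\le\frac{\pi^2}4x_j^2\le\frac52x_j^2$.

For $j\le m+1$, round $v_j$ towards zero to $\hat v_j=n_j/\sqrt P$ with $n_j\in\mathbb Z$. Set $\hat v_j=0$ for $j>m+1$. A *cell* consists of the good points with the same sign and the same $(n_j)$. Its center $y=\pm E(\hat v)$ is supported on the first $m+1$ coordinates. For good $x$,
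$$P\|x-y\|^2\le m+\tfrac52\bar D\le4\bar D,\qquad \sum_jn_j^2/u_j\le\tfrac52m.\tag{6}$$
The number of cells is therefore at most
$$2e^{5m/2}\prod_{j=2}^{m+1}\sum_{n\in\mathbb Z}e^{-n^2/u_j}\le2e^{5m/2}\prod_{j=2}^{m+1}3\sqrt{u_j}\le e^{H+3\bar D}.$$

We take $V$ to be a direct sum of spaces supported on single cells. The error is then the measure of the bad points plus the sum of the errors on the cells, and we may use a different expansion (3) on each cell. On the cell with center $y$, use an orthonormal basis whose first vector is $y$ and whose $j$th vector is $e_j$ for $j>m+1$.

*Step 2: selecting monomials.* Let $M=\lceil8\bar D+\log(1/\eta)\rceil$. Call $(\alpha_2,\dots,\alpha_d)$ admissible if
$$\sum_{j=2}^{m+1}\alpha_j\le M,\qquad\sum_{j\in\mathcal M}w_j\alpha_j\le\bar D,\qquad\alpha_j=0\ \text{ for }j>J.$$
The number of admissible tuples is at most
$$\binom{M+m}m e^{\bar D}\prod_{j\in\mathcal M}(1-u_j/e)^{-1}\le\binom{M+m}me^{2\bar D}.$$
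By (6), the binomial variable $\sum_{j=2}^{m+1}N_j$ has mean at most $4\bar D$. By (5) and Markov's inequality, the probability that $(N_2,\dots,N_d)$ is not admissible is thus at most
$$\eta+\frac P{\bar D}\sum_{j\in\mathcal M}w_jx_j^2+P\sum_{j>J}x_j^2.$$
This integrates to at most $7\eta$, which bounds the cost of approximating all inadmissible $f_\alpha$ by zero.

*Step 3: the factor $z_1^{\alpha_1}$.* We find a space $U$ of dimension at most $M+1$ that approximates every power $z_1^q$, $q\le P$, on the cell with pointwise relative error at most $\eta$. If $P\le M$, take the span of these powers.

Otherwise (6) gives $\|x-y\|^2\le\frac12$. So $z_1=1-\|x-y\|^2/2$ is positive, and $t=\log(1/z_1)\le\|x-y\|^2\le4\bar D/P$. Let $U=\operatorname{span}\{z_1^Pt^i:0\le i\le M\}$, and truncate the exponential series in $z_1^q=z_1^Pe^{(P-q)t}$ after degree $M$. The relative error is the probability that a Poisson variable of mean $(P-q)t\le4\bar D$ exceeds $M$. By (5) it is at most $\eta$.

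*Step 4: counting.* On each cell, take the span of the products of functions in $U$ with admissible monomials $z_2^{\alpha_2}\cdots z_d^{\alpha_d}$. The total error is at most $6\eta+7\eta+\eta^2\le14\eta$, and
$$\dim V\le e^{H+5\bar D}(M+1)\binom{M+m}m.$$
Since $m\le\bar D$ and $M+\bar D\le\bar D(10+\log(1/\eta))$, each of the last two factors is at most $[e(10+\log(1/\eta))]^{\bar D}$. ∎

*Proof of the upper bound in Theorem 3.1.* Let $A=18(C_1+3)$. For $i\ge0$ put
$$P_i=2^{-i}/\theta_k,\qquad\vartheta_i=(i+2)^A\theta_k,\qquad\eta_i=P_i\vartheta_i=2^{-i}(i+2)^A.$$
Whenever $\eta_i\le1$ and $J(\vartheta_i)\ge2$, let $V^{(i)}$ be the space given by Lemma B.2 for $(P_i,\vartheta_i)$. As $\log(1/\eta_i)\le i$,
$$\log\dim V^{(i)}\le H(\vartheta_i)+C_1\bar D(\vartheta_i)\log(i+2).$$
On the other hand, Lemma B.1 gives
$$\log k\ge H(\theta_k)\ge H(\vartheta_i)+(C_1+3)\bar D(\vartheta_i)\log(i+2).$$
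Hence $\dim V^{(i)}\le k(i+2)^{-3}$. The sum $V$ of $V_0$ and these spaces has dimension at most $2+\lfloor k/4\rfloor\le k$.

If $P_{i+1}<p\le P_i$, then $\operatorname{err}(G_{p,\mu},V)\le14\eta_i\le C_\epsilon(p\theta_k)^{1-\epsilon}$. The first inequality is trivial when $\eta_i>1$, and follows from Lemma B.2 otherwise. The error is zero for $p=0$ and at most one for $p>P_0$. Summing with weights $c_p$ and applying (A1) finishes the proof. ∎

### B.3 The lower bound

Let $g\sim\mathcal N(0,S)$, $x=g/\|g\|$ and $\Omega=\{10^{-3}\le\|g\|^2\le100\}$. Since $\prod_j(1+2000s_j)\ge2000$,
$$\mathbb P(\Omega^c)\le e\,\mathbb Ee^{-1000\|g\|^2}+0.01\le e/\sqrt{2000}+0.01<0.08.\tag{7}$$
Let $\nu=\mathbb P(\Omega\cap\{x\in\cdot\})$.

**Lemma B.3.** *There is an absolute constant $C$ such that $\tau_k(G_{p,\nu})\ge1/50$ for all $p\ge C/\theta_k$.*

The lemma and (A2) give $\tau_k(K_\nu)\ge T(C/\theta_k)/50$. Since $\int xx^Td\nu\preceq10^3S$, Lemma A.1 applied to $10^{-3}\nu$ proves the lower bound for $W_k(s)$. The bound for $\mu_s\ge\nu$ follows from (A3). So does the bound for the homogeneous kernel $\|g\|\|g'\|\Theta(\langle x,x'\rangle)$, which corresponds to the measure $\mathbb E[\|g\|^2;\,x\in\cdot]\ge10^{-3}\nu$.

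*Proof of Lemma B.3.* Take $\theta=\theta_k/2<1$. Then $H>\log k$ and $D\ge\min\{1,H\}\ge\log2$. Set
$$\kappa=10^5,\qquad\delta=e^{-1}(128\kappa^2)^{-2},\qquad p_1=\lceil64\kappa/\theta\rceil,\qquad p_2=p-p_1.$$
Choose $C$ so that $p_2\ge100e^8/(\delta\theta)$.

Split the indices into $\mathcal S=\{j\ge2:u_j\le\delta\}$ and its complement $\mathcal L$, which contains $1$. Put $\Gamma=\sum_{j\in\mathcal S,\,j\le J}u_jw_j$, so that
$$H+3D\le4\Gamma+\sum_{j\in\mathcal L,\,j\ge2}(h(u_j)+3).\tag{8}$$
The factor $\langle x,x'\rangle^{p_1}$ will account for the first term on the right, and $\langle x,x'\rangle^{p_2}$ for the second.

*Step 1: a truncated feature map.* Let $\varepsilon$ be the vector of signs of $g_j$, $j\in\mathcal S$. Let $\zeta$ consist of $g_{\mathcal L}$ and the values $|g_j|$, $j\in\mathcal S$. The signs are uniform and independent of $\zeta$, and $\Omega$ depends only on $\zeta$.

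Write $O(\alpha)=\{j\in\mathcal S:\alpha_j\text{ odd}\}$ and $\varepsilon^O=\prod_{j\in O}\varepsilon_j$. Grouping (3), in the standard basis, by $O(\alpha)$ gives
$$\langle x,x'\rangle^q=\sum_{O\subset\mathcal S}\varepsilon^O\varepsilon'^O\,F_{q,O}(\zeta,\zeta'),$$
with positive semidefinite kernels $F_{q,O}$. For $q=p_1$ the diagonal is $\pi_\zeta(O)=\mathbb P_x(O(N)=O)$, where $N$ counts $p_1$ draws.

Let $\Omega_O=\{\zeta\in\Omega:\pi_\zeta(O)\le e^{-4\Gamma}\}$, and define
$$\Phi=(f_\alpha(x))_{|\alpha|=p_1}\otimes x^{\otimes p_2},\qquad\Phi'=\big(f_\alpha(x)\mathbf 1_{\Omega_{O(\alpha)}}(\zeta)\big)_{|\alpha|=p_1}\otimes x^{\otimes p_2}.$$
Then $\Phi$ is a unit norm feature map for $\langle x,x'\rangle^p$, and $\langle\Phi',\Phi\rangle=\|\Phi'\|^2\le\mathbf 1_\Omega$.

Let $K'$ be the operator with kernel $\langle\Phi'(g),\Phi'(g')\rangle$. Let $\Pi$ project onto the top $k$ eigenvectors of $\mathbb E[\mathbf 1_\Omega\,\Phi\otimes\Phi]$. By Cauchy–Schwarz,
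$$\operatorname{Tr}K'=\mathbb E\langle\Pi\Phi',\Phi\rangle+\mathbb E\langle\Phi',(I-\Pi)\Phi\rangle\le\sqrt{k\|K'\|}+\sqrt{\tau_k(G_{p,\nu})}.$$
As $(1/2-8^{-1/2})^2>1/50$, it suffices to show that $\|K'\|\le1/(8k)$ and $\operatorname{Tr}K'\ge1/2$.

*Step 2: the norm.* The operator $K'$ is block diagonal with respect to the characters $\varepsilon^{O'}$. The block of $O'$ has kernel
$$\sum_O\mathbf 1_{\Omega_O}(\zeta)\mathbf 1_{\Omega_O}(\zeta')\,F_{p_1,O}(\zeta,\zeta')\,F_{p_2,O\triangle O'}(\zeta,\zeta').$$
On $\Omega_O\times\Omega_O$, positive semidefiniteness gives $|F_{p_1,O}|\le e^{-4\Gamma}$.

Let $Q$ be the projection of $\mathbb R^{\mathcal L}$ onto the orthogonal complement of $x_{\mathcal L}$. Expand $\langle x,x'\rangle^{p_2}$ with $\langle x_{\mathcal L},x'_{\mathcal L}\rangle$ kept as one term, and apply Cauchy–Schwarz. For $g'\in\Omega$ this gives
$$\sum_O|F_{p_2,O}|\le\Big(|\langle x_{\mathcal L},x'_{\mathcal L}\rangle|+\sum_{j\in\mathcal S}|x_jx_j'|\Big)^{p_2}\le\big(1-\|Qx'_{\mathcal L}\|^2\big)^{p_2/2}\le e^{-p_2\|Qg'_{\mathcal L}\|^2/200}.$$
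By Cauchy's interlacing theorem, the mean of the right side over $g'$ is
$$\det\big(I+\tfrac{p_2}{100}QS_{\mathcal L}Q\big)^{-1/2}\le\prod_{j\in\mathcal L,\,j\ge2}(p_2s_j/100)^{-1/2}.$$
For these $j$ we have $\frac12\log(p_2s_j/100)\ge4+\frac12\log(u_j/\delta)\ge h(u_j)+3$. The norm of an operator with a symmetric kernel is at most its largest absolute row integral. With (8) we obtain $\|K'\|\le e^{-H-3D}\le1/(8k)$.

*Step 3: the trace.* By construction,
$$\operatorname{Tr}K'=\mathbb P\big(\zeta\in\Omega,\ \pi_\zeta(O(N))\le e^{-4\Gamma}\big).$$
If $\Gamma=0$, we are done by (7). Otherwise $J\in\mathcal S$, and $\sum_{j\ge J}u_j>1$ by the minimality of $J$. With $\bar w_j=\min\{w_j,w_J\}$, it follows that
$$\bar\Gamma:=\sum_{j\in\mathcal S}u_j\bar w_j\ge\max\{\Gamma,w_J\}.$$

Let $\mathcal S_\zeta=\{j\in\mathcal S:10^{-3}\le g_j^2/s_j\le100\}$. By (7) in dimension one, each $j$ is left out with probability below $0.08$. By Markov's inequality, with probability at least $0.76$ we have both $\zeta\in\Omega$ and $\sum_{j\in\mathcal S_\zeta}u_j\bar w_j\ge\bar\Gamma/2$.

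Fix such a $\zeta$. For $j\in\mathcal S_\zeta$ we have $s_j/\kappa\le x_j^2\le\kappa s_j$, so the choices of $p_1$ and $\delta$ give
$$64u_j\le p_1x_j^2\le128\kappa^2u_j\le e^{-w_j/2}\le\tfrac14.\tag{9}$$
Let $Y=\sum_{j\in\mathcal S_\zeta}\bar w_j\mathbf 1\{N_j\text{ odd}\}$. Since
$$\mathbb P_x(N_j\text{ odd})=\tfrac12\big(1-(1-2x_j^2)^{p_1}\big)\ge p_1x_j^2/2,$$
we have $\mathbb E_xY\ge16\bar\Gamma$. The parities are pairwise negatively correlated, because for $i\ne j$ in $\mathcal S_\zeta$
$$\mathbb E_x(-1)^{N_i+N_j}=(1-2x_i^2-2x_j^2)^{p_1}\le(1-2x_i^2)^{p_1}(1-2x_j^2)^{p_1}.$$
Hence $\operatorname{Var}_xY\le w_J\,\mathbb E_xY$. Chebyshev's inequality gives $\mathbb P_x(Y<8\Gamma)\le4w_J/\mathbb E_xY\le1/4$.

By (4) and (9), $\pi_\zeta(O(N))\le e^{-Y/2}$, which is at most $e^{-4\Gamma}$ when $Y\ge8\Gamma$. Thus $\operatorname{Tr}K'\ge0.76\cdot0.75>1/2$. ∎

### B.4 Consequences for ReLU

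*Proof of Lemma 3.2.* For ReLU, $R'(\rho)=\chi(1-\arccos(\rho)/\pi)$ with $\chi=\sigma_w^2/2$. As $t\downarrow0$, induction gives $1-\Sigma_l(1-t)\sim\gamma_w^2\chi^{l-1}t$ and $\Theta_l(1)-\Theta_l(1-t)=(a_l+o(1))\sqrt t$. Here $a_1=0$ and
$$a_l=\chi a_{l-1}+\Theta_{l-1}(1)\,\frac\chi\pi\sqrt{2\gamma_w^2\chi^{l-2}}>0.$$
For $\Theta=\Theta_l$ with $l\ge2$, therefore,
$$\sum_{p\ge0}T(p+1)\rho^p=\frac{\Theta(1)-\Theta(\rho)}{1-\rho}\sim a_l(1-\rho)^{-1/2}\qquad(\rho\uparrow1).$$
The coefficients are monotone, so Karamata's Tauberian theorem (Feller, 1971, XIII.5) gives $T(p)\sim a_l/\sqrt{\pi p}$. ∎

*Proof of Corollary 3.3.* The lower bound is immediate. For the upper bound choose $1-\epsilon>\beta$. Splitting into dyadic blocks, the sum in Theorem 3.1 is at most
$$T(1/\theta_k)+\sum_{i\ge0}2^{-i(1-\epsilon)}\,T(2^{-i-1}/\theta_k)=O(\theta_k^\beta).\qquad∎$$

*Entries of Table 1.* Note that every $j\ge2$ with $s_j>\theta$ contributes to $H(\theta)$.

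- For the flat spectrum and $\theta<1/r$, we have $H=(r-1)(1+\frac12\log\frac1{r\theta})$. So $\theta_k=e^2k^{-2/(r-1)}/r$.
- For $s_j\asymp e^{-j}$ and $\theta=e^{-y}$ with $1\le y\le d$, we have $H=\frac12\sum_{j\le y}(y-j)+O(y)=y^2/4+O(y)$. So $\theta_k\asymp e^{-2\sqrt{\log k}}$.
- If $s_j=O(j^{-a})$, comparison with $\int_0^\infty h(t^{-a})\,dt<\infty$ gives $H=O(\theta^{-1/a})$. So $\theta_k=O((\log k)^{-a})$. If $s_j\asymp j^{-a}$ and $d\ge k$, the reverse bound follows from $H\ge\#\{j\ge2:s_j>\theta\}$.

*Proof of Corollary 3.5.* The upper bound follows from $\lambda_n\le2\tau_{\lfloor n/2\rfloor}/n$, Corollary 3.3 and the last item above. (Data of rank one give $\operatorname{rank}\mathbf K\le2$.)

For the lower bound let $m=\lceil24\log n\rceil$, and draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\{\pm1\}^m$. By Hoeffding's inequality, $\langle\xi_i,\xi_{i'}\rangle\le m/2$ for all $i\ne i'$ except with probability at most $1/n$. Also $\mathbb E\|\frac1n\sum\xi_i\xi_i^T-I\|_F^2\le m^2/n$. For large $n$ we can therefore fix such vectors with, in addition, $\frac1n\sum\xi_i\xi_i^T\preceq2I$.

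Take the rows $(\sqrt{1-\varepsilon},\ \sqrt{\varepsilon/m}\,\xi_i)$ with $\varepsilon=\frac m2(m+1)^{-a}\le\frac12$. The data have rank at most $m+1$, and by interlacing all their eigenvalues after the first are at most $(m+1)^{-a}$. So the constraint holds.

Distinct rows have inner products in $[0,1-\varepsilon/2]$. For $p\ge2\log(2n)/\varepsilon$, Gershgorin's theorem then gives $(\mathbf X\mathbf X^T)^{\odot p}\succeq I/2$. Hence
$$\lambda_n(\mathbf K)\ge\frac{T(2\log(2n)/\varepsilon)}{2n}\asymp n^{-1}(\log n)^{-a/2}.\qquad∎$$

## C Analyzing general activations on power law data

In C.1 and C.2, constants depend only on $a$ and $\Lambda$. We denote the supremum in (2) by $B$.

### C.1 The upper bound

For real $m\ge1$, put $w_j^{(m)}=\log(1+(j/m)^a)$. Using $w_j^{(m)}\le(j/m)^a$ for $j\le m$, and dyadic blocks for $j>m$, we get
$$\sum_js_j\big(w_j^{(m)}\big)^r\le Cm^{1-a},\qquad r=1,2.\tag{10}$$
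Let $I_a=\int_0^\infty\log(1+t^{-a})\,dt\ge\log 2$ and $A=1+I_a$. For $0<z\le1$, convexity in $z$ gives
$$\sum_j-\log\big(1-ze^{-w_j^{(m)}}\big)\le z\sum_j\log\big(1+(m/j)^a\big)\le zI_am.\tag{11}$$

Put $m_*=\ell/(2A)$, which is at least one for large $k$. For $1\le p\le m_*$ put $m_p=e^{-2A}pk^{1/p}\ge p$. Define
$$\mathcal I_*=\{\alpha:\langle w^{(m_*)},\alpha\rangle\le m_*\},\qquad\mathcal I_p=\{\alpha:|\alpha|=p,\ \langle w^{(m_p)},\alpha\rangle\le p\}.$$
By (11), $\sum_\alpha z^{|\alpha|}e^{-\langle w^{(m)},\alpha\rangle}\le e^{zI_am}$. Taking $z=1$ and $z=p/m_p$ respectively,
$$|\mathcal I_*|\le e^{Am_*}=\sqrt k,\qquad|\mathcal I_p|\le(e^Am_p/p)^p=ke^{-Ap}.$$
The monomials $x^\alpha$ indexed by these sets thus span a space $V$ of dimension at most $k$, which contains the constants. By (3), $\operatorname{err}(G_{p,\mu},V)$ is at most the mean probability that $N$ lies in none of the sets.

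*Degrees $p\le\ell$.* For $p\le m_*$, Markov's inequality and (10) bound the error by $Cm_p^{1-a}$. For $m_*<p\le\ell$ they bound it by $Cpm_*^{-a}$, and here $pk^{1/p}\asymp\ell$. In both cases the error is $O((pk^{1/p})^{1-a})$.

*Degrees $p>\ell$.* Let $y_r(x)=\sum_j(w_j^{(m_*)})^rx_j^2$ for $r=1,2$. By (10), both have mean $O(\ell^{1-a})$. Given $x$, the variable $\langle w^{(m_*)},N\rangle$ has mean $py_1$ and variance at most $py_2$.

For $t\ge\ell$ we have $T(t)\le B(1+\ell^a/t)$. So the degrees $p>\ell$ with $py_1>m_*/2$ have total coefficient at most $B(1+2\ell^ay_1/m_*)$, which has mean $O(B)$.

For the other degrees, Chebyshev's inequality gives $\mathbb P_x(N\notin\mathcal I_*)\le4py_2/m_*^2$. They contribute at most
$$T(\ell^a)+C\ell^{-a-1}\sum_{\ell<p<\ell^a}pc_p\le B+CB\,\frac{\log(e\ell)}\ell=O(B),$$
because each dyadic block of the last sum is at most $2B\ell^a$. By (A1), this proves the upper bound in (2). ∎

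### C.2 The lower bound

**Lemma C.1.** *Let $\upsilon_m$ be the uniform distribution on $\{\pm m^{-1/2}\}^m$. If $p\ge1$ and $m\ge9pk^{1/p}$, then $\tau_k(G_{q,\upsilon_m})\ge1/4$ for all $q\ge p$.*

*Proof.* By (A4) we may take $q=p$. By (3), the characters $\varepsilon^O$ are eigenfunctions. The eigenvalue $\pi(O)$ is the probability that $O$ is the set of indices drawn an odd number of times.

Put $t=p/m$. The expected number of pairs of equal draws is at most $pt/2$. By Markov's inequality, the sets with $|O|\ge p(1-2t)$ thus carry at least half of the trace. For these, (4) gives
$$\pi(O)\le(t^{1-2t})^p\le(9t/4)^p\le1/(4k),$$
using $t^{-2t}\le e^{2/e}<9/4$. Removing $k$ eigenvalues leaves at least $1/4$. ∎

*The first term of (2).* For each power of two $m\le d/2$, place a copy of $\upsilon_m$ on the coordinates $m+1,\dots,2m$ and give it mass $ms_{2m}$. The blocks are disjoint, so the sum $\nu$ of these measures satisfies $\int xx^Td\nu\preceq S$.

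For $1\le p\le\ell$, let $m$ be the least power of two with $m\ge9pk^{1/p}$. The function $pk^{1/p}$ decreases on $[1,\ell]$, so $2m\le36k\le d$. By (A3) and Lemma C.1,
$$\tau_k(G_{p,\nu})\ge ms_{2m}/4\ge C^{-1}(pk^{1/p})^{1-a}.$$
Now apply (A2) and Lemma A.1.

*The second term of (2).* We may assume $\ell\ge8$. Fix $t\in[\ell,\ell^a]$, and put $\varepsilon=\ell/t$ and $m=\lceil5e^3\ell\rceil$. Let $\nu$ be the law of $(\sqrt{1-\varepsilon},\sqrt\varepsilon\,\xi,0,\dots,0)$ with $\xi\sim\upsilon_m$. Then
$$\langle x,x'\rangle^p=\sum_q\mathbb P(Z=q)\,\langle\xi,\xi'\rangle^q,\qquad Z\sim\operatorname{Bin}(p,\varepsilon).$$
For $p\ge t$ we have $\mathbb EZ\ge\ell$, so $\mathbb P(Z\ge\ell/2)\ge1/2$ by Chebyshev's inequality. Lemma C.1 applies at degree $\lfloor\ell/2\rfloor\ge\ell/3$. With (A2) it gives $\tau_k(G_{p,\nu})\ge1/8$, and hence $\tau_k(K_\nu)\ge T(t)/8$.

The second moment matrix of $\nu$ is $\operatorname{diag}(1-\varepsilon,\varepsilon/m,\dots,\varepsilon/m,0,\dots,0)$. Since $t\ell^{-a}\le1$ and $t\ell^{-a}\varepsilon/m\asymp s_{m+1}$, Lemma A.1 applies to $C^{-1}t\ell^{-a}\nu$. Taking the supremum over $t$ gives $W_k(s)\ge B/(8C)$. This completes the proof of Theorem 4.1. ∎

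### C.3 Evaluating the formula

*Proof of Corollary 4.2.* For item 1, each fixed $p\ge1$ with $c_p>0$ contributes order $k^{-(a-1)/p}$ to (2). For a polynomial, $B=0$ once $\ell$ exceeds the degree.

For item 2, $B\asymp\max\{\ell^{1-a-\beta},\ell^{-a\beta}\}$. The first term of (2) is at most
$$\sum_{i\ge0}T(2^{-i-1}\ell)\,\big(2^{-i}\ell\,e^{2^i}\big)^{1-a}=O(\ell^{1-a-\beta}).$$

For item 3, note that $(pk^{1/p})^{1-a}$ increases on $[1,\ell]$ and that $\ell^{1-a}T(\ell)\le B\le T(\ell)$. So the right side of (2) is within a factor $\ell^{O(1)}$ of $\max_{1\le p\le\ell}T(p)e^{-(a-1)\ell/p}$. The function $bp^\gamma+(a-1)\ell/p$ is minimized at $p=((a-1)\ell/(b\gamma))^{1/(1+\gamma)}$, which tends to infinity and is $o(\ell)$. Its value there is the stated rate. ∎

*Entries of Table 2.* The ReLU row follows from Lemma 3.2. For the Gaussian activation, Lemma 3.2 of Murray et al. gives $c_p\asymp p^{1/2}(1+\sigma^2)^{-p}$ for even $p\ge2$, and $c_p=0$ for odd $p$. So $\gamma=1$ and $b=\log(1+\sigma^2)$.

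For Tanh the exponent goes back to Hille (1940), and we verify it directly. We have $\tanh'(x)=\int_0^\infty\frac{\omega\cos\omega x}{\sinh(\pi\omega/2)}\,d\omega$. Its $p$th normalized Hermite coefficient $b_p$ therefore vanishes for odd $p$, and for even $p\ge2$
$$|b_p|=\int_0^\infty\frac{\omega}{\sinh(\pi\omega/2)}\cdot\frac{\omega^pe^{-\omega^2/2}}{\sqrt{p!}}\,d\omega.$$
The first factor is of order $(1+\omega)e^{-\pi\omega/2}$. By Stirling's formula and a second order expansion of its logarithm, the second is $O(p^{-1/4}e^{-(\omega-\sqrt p)^2/2})$, and is of order $p^{-1/4}$ on $[\sqrt p,\sqrt p+1]$. Hence $|b_p|\asymp p^{1/4}e^{-\pi\sqrt p/2}$.

Finally, $\Theta_2=R+\rho R'$ has coefficients $c_{p+1}=\sigma_w^2\frac{p+2}{p+1}b_p^2$. This gives $\gamma=1/2$ and $b=\pi$.
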